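# On the Exact Complexity of Learning Conjunctions of Horn$^{\supset}$ Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctions of propositional $Horn^{\supset}$ clauses are known to be hard to learn if certain number-theoretic problems are intractable. We prove that they are polynomially learnable with membership and equivalence queries if and only if P = NP. We also show that predicting them is equivalent to predicting boolean circuits, so any one-way function makes them unpredictable.

## 1 Introduction

Negative results on learning expressive classes of boolean formulas with queries usually rest on cryptography [3, 9, 10]. Worst-case assumptions are harder to use, because a reduction must answer the learner's queries without knowing the witness that it is looking for. This obstacle has been overcome for the proper learning of DNF formulas [12] and of decision trees [23].

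For monotone circuits as hypotheses, the closest work is that of Cavalar, de Rezende, Gray and Santhanam [8]. Under the randomized exponential time hypothesis, they show that learning monotone formulas of size $n$ from random examples takes time $n^{\Omega(\log n)}$, even with monotone hypotheses of size $n^{(\log n)^{1-\epsilon}}$.

In logic programming, conjunctions of $Horn$ clauses are polynomially learnable with queries [2]. The language $Horn^{\supset}$ [5, 15] adds local clauses to them by means of an intuitionistic implication. Gaintzarain, Hermo and Navarro [14] reduced the prediction of boolean formulas to that of $Horn^{\supset}$ programs. Hence these programs are neither predictable nor learnable if quadratic residuosity, RSA inversion or factoring Blum integers is intractable. They asked whether an outright negative result on learnability can be given, and whether the class is equivalent to boolean formulas for prediction.

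Our main result determines exactly what the first question requires: *$Horn^{\supset}$ programs are polynomially learnable if and only if* P = NP. Thus the cryptographic assumptions can be replaced by P ≠ NP, and by nothing weaker. This holds already for targets in which $\supset$ is never nested. The proof also shows that, unless NP = RP, monotone formulas cannot be learned by monotone circuits in polynomial time with any constant advantage. For polynomial-time learners, this weakens the assumption of [8] and adds membership queries.

Sections 2 and 3 fix the learning models and the language. Section 4 gives a learning algorithm that is efficient when P = NP. Section 5 shows that, for prediction, the class is equivalent to boolean circuits. Section 6 contains the reduction from graph colouring and the main theorem, and Section 7 lists what remains open.

## 2 Learning preliminaries

Examples are subsets of a finite signature $\Sigma$, which we identify with bit vectors. The size of a concept name is its length as a string. A learner receives $\Sigma$ and a bound $s\ge|\Sigma|$ on the size of the target. Circuits have fan-in at most two and may use constants.

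### 2.1 Learning with queries

In the exact model [1], a *membership query* returns the classification of an example. An *equivalence query* presents a hypothesis and is answered with "yes" or with an example that the hypothesis misclassifies. A class is *polynomially learnable* if a deterministic algorithm using these queries always outputs a name for the target in time polynomial in $s$. As in [14], the hypotheses of a learner for $Horn^{\supset}$ are $Horn^{\supset}$ programs. Only the running time limits their size, and they remain arbitrary programs when we restrict the targets.

A *PAC learner with membership queries* is randomized. It has no equivalence queries, but it receives classified examples drawn from an unknown distribution. In time polynomial in $s$ and $1/\epsilon$ it must output, with probability at least $2/3$, a hypothesis of error at most $\epsilon$.

### 2.2 Prediction and reducibility

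A *predictor* has the same resources as a PAC learner but outputs no hypothesis. After its last query it must classify one fresh random example, with error probability at most $\epsilon$.

Following [3], we write $\mathcal C\le_{pwm}\mathcal C'$ if there are three maps, each of which also receives the size bound and the example length, with these properties:

1. $g$ sends each name $u$ of $\mathcal C$ to a name of $\mathcal C'$ of polynomial size.
2. $f$ runs in polynomial time, and $g(u)$ classifies $f(x)$ as $u$ classifies $x$.
3. $h$ runs in polynomial time and returns, on input $x'$, either the classification of $x'$ by $g(u)$ or an example that $u$ classifies in the same way.

The maps $f$ and $h$ do not receive $u$. If $\mathcal C\le_{pwm}\mathcal C'$ and $\mathcal C'$ is polynomially predictable with membership queries, then so is $\mathcal C$ [3].

## 3 The programming language $Horn^{\supset}$

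### 3.1 The syntax

With $v$ ranging over $\Sigma$, goals and clauses are generated by

$$G::=v\mid G_1\wedge G_2\mid D\supset G,\qquad\qquad D::=v\mid G\to v\mid D_1\wedge D_2 .$$

We view a program as the set of its conjuncts $v$ and $G\to v$, and we call these *its clauses*. Such a clause has *head* $v$ and *body* $G$; the body of a fact $v$ is true.

**Definition 1.** A program is *flat* if no occurrence of $\supset$ lies inside an argument of another one. It is *single-head* if all its clauses, local ones included, have the same head.

### 3.2 The model semantics

An interpretation $I\subseteq\Sigma$ forces $v$ when $v\in I$. The connectives $\wedge$ and $\to$ are classical, and $I\Vdash D\supset G$ means that every $J$ with $I\subseteq J\subseteq\Sigma$ that forces $D$ also forces $G$. A program represents the set of interpretations that force it. Goals are *persistent*: if $I\Vdash G$ and $I\subseteq J$, then $J\Vdash G$ [5].

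Translations of programs into circuits are due to Gaintzarain, Hermo, Lucio and Navarro [13]. We prove the form that we need.

**Lemma 1.** *Every $\Sigma$-goal $G$ can be translated in polynomial time into an equivalent monotone circuit with $O(|\Sigma|^2|G|^2)$ gates.*

*Proof.* We build an ordinary definite program $T_G$ whose heads are fresh atoms. It has an atom $o_G$ that belongs to the least model of $T_G\cup I$ exactly when $I\Vdash G$. Variables and conjunctions are immediate.

For $G=D\supset G'$, take a fresh copy $\Sigma'$ of $\Sigma$ and the rules $v\to v'$. Add the programs for $G'$ and for the bodies of $D$, all reading their input from $\Sigma'$. Add $o_{G''}\to v'$ for each clause $G''\to v$ of $D$, and the fact $v'$ for each fact $v$ of $D$. Put $o_G=o_{G'}$.

Let $J$ be the set of those $v$ for which $v'$ is in the least model. Then $J\supseteq I$, and $J\Vdash D$ by induction. If $J_1\supseteq I$ forces $D$, then $I$, the copy of $J_1$ and the least models of the subprograms over that copy form a model of $T_G$. Hence $J\subseteq J_1$. By persistence, $I\Vdash G$ if and only if $J\Vdash G'$.

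The program $T_G$ has $O(|\Sigma||G|)$ occurrences of atoms. Unrolling that many rounds of forward chaining gives the circuit. ∎

## 4 Trying to learn $Horn^{\supset}$ programs by voting

A natural learner lets the remaining candidates vote on each example, as Bshouty et al. [7] do for circuits. The models of a program are closed under intersection, so a plain majority need not be expressible. A biased vote is expressible, and it needs no new variables.

**Lemma 2.** *Let $N=|\Sigma|$ and let $\mathcal S$ be a nonempty set of $\Sigma$-programs of size at most $s$. Some $\Sigma$-program of size polynomial in $N$ and $s$ agrees, on every interpretation, with at least a fraction $1/(32N^2)$ of $\mathcal S$.*

*Proof.* For $v\notin I$, let $p_v(I)$ be the fraction of programs in $\mathcal S$ having a clause with head $v$ that fails at $I$. For each $v\in\Sigma$ and $1\le a\le 2N$, draw $8N^2$ members of $\mathcal S$ independently. Let $D_{v,a}$ consist of $v\to v$ and all their clauses with head $v$. By persistence, for $v\notin I$ we have $I\Vdash D_{v,a}\supset v$ if and only if $I\nVdash D_{v,a}$. Let $P$ have, for each $v$, the clause

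$$\Big(\bigwedge_{a=1}^{2N}(D_{v,a}\supset v)\Big)\to v .$$

If $p_v(I)\ge 1/(2N)$, this clause holds at $I$ with probability at most $2Ne^{-4N}$. If $p_v(I)\le1/(32N^2)$, it fails with probability at most $4^{-2N}$. Both bounds are below $1/(N2^N)$, so some choice of $P$ avoids all these events.

For this choice, if $I\nVdash P$, then some $p_v(I)$ exceeds $1/(32N^2)$. If $I\Vdash P$, then every $p_v(I)$ is below $1/(2N)$, so $I$ forces more than half of $\mathcal S$. ∎

**Theorem 1.** *If* P = NP, *then $Horn^{\supset}$ programs are polynomially learnable with equivalence queries alone.*

*Proof.* Let $\mathcal S$ be the set of programs of size at most $s$ that are consistent with the counterexamples received so far. Stockmeyer [27] showed that the number of witnesses of a polynomial-time predicate can be estimated within a factor 2 in deterministic polynomial time with a $\Sigma_2^p$ oracle. If P = NP, the polynomial hierarchy collapses to P. By Lemma 1 we then have polynomial-time estimates $e$ of $|\mathcal S|$, and $e(P,I)$ of the number of members of $\mathcal S$ that agree with $P$ on $I$.

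By Lemma 2, some $P$ of polynomial size satisfies $e(P,I)\ge e/(128N^2)$ for all $I$. The collapse lets us find one in polynomial time, and we submit it. Any counterexample removes at least a fraction $1/(512N^2)$ of $\mathcal S$. The target is never removed, so there are $O(N^2s)$ rounds. ∎

## 5 Boolean circuits are pwm-equivalent to $Horn^{\supset}$ programs

Local clauses can evaluate a circuit gate by gate, much as existentially quantified Horn clauses do in Dalmau's work [10]. Here the gate variables are visible to the learner, so we add clauses that make it useless to set them.

**Lemma 3.** *Let $C$ be a monotone circuit over $\Sigma$ with at most $m$ gates. There is a flat program $P_C$ of polynomial size over $\Sigma\cup\{y_1,\dots,y_m,b\}$ such that*

$$J\Vdash P_C\iff b\in J\ \text{ or }\ (J\subseteq\Sigma\text{ and }C(J)=0).\tag{1}$$

*Proof.* Name the gates $y_j$. The set $D_C$ contains $(v\wedge v')\to y_j$ for a gate $y_j=v\wedge v'$, the clauses $v\to y_j$ and $v'\to y_j$ for a gate $y_j=v\vee v'$, and the fact $y_j$ for a constant 1. It also contains $o\to b$, where $o$ is the output. Put

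$$P_C=\{y_1\to b,\ \dots,\ y_m\to b,\ (D_C\supset b)\to b\}.$$

Only the case $J\subseteq\Sigma$ needs checking. In that case, the least extension of $J$ that forces $D_C$ contains $b$ exactly when $C(J)=1$. ∎

**Theorem 2.** *Boolean circuits, flat programs and $Horn^{\supset}$ programs are pwm-equivalent.*

*Proof.* Programs reduce to circuits by Lemma 1, with $f$ and $h$ the identity. It remains to reduce circuits to flat programs.

Let $C$ be a circuit. Encode an input $a$ as $f(a)=\{x_i^{a_i}\}_i$, using a pair of variables $x_i^0,x_i^1$ for each bit. De Morgan's laws give a monotone circuit $C^-$ of linear size with $C^-(f(a))=\neg C(a)$. Put

$$C'=\bigvee_i(x_i^0\wedge x_i^1)\ \vee\ \Big(C^-\wedge\bigwedge_i(x_i^0\vee x_i^1)\Big)$$

and $g(C)=P_{C'}$, with the number of variables $y_j$ determined by the size bound and the input length. The map $h$ applies the first case that fits $J$:

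- If $b\in J$, it answers "positive".
- If $J$ contains some $y_j$ or both variables of a pair, it answers "negative".
- If $J$ misses both variables of a pair, it answers "positive".
- Otherwise $J=f(a)$, and it returns $a$.

All cases are correct by (1). ∎

**Corollary 1.** *If one-way functions exist, then flat programs are not polynomially predictable with membership queries.*

*Proof.* One-way functions yield pseudorandom functions with polynomial-size circuits [16, 18]. A predictor for circuits, run on the uniform distribution with $\epsilon=1/4$, would distinguish them from random functions. ∎

The next consequence uses the diagonalization of Klivans, Kothari and Oliveira [22]. It will remove the randomness from our main reduction.

**Lemma 4.** *If flat programs are polynomially learnable, then* P = BPP.

*Proof.* Theorem 2 maps the circuits with $m$ inputs and at most $2^{\delta m}$ gates to flat programs with a common signature and size bound. Fix a rational $\delta>0$ so small that the learner takes at most $2^{m/2}$ steps on these targets, for all large $m$.

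Run the learner for that many steps while building a truth table $T$ on $\{0,1\}^m$. Answer membership queries through $h$ and $T$, setting an entry to 0 if it is needed and still undefined. When the learner presents a program $P$, as a query or as its output, take the first undefined entry $a$ and define $T(a)$ so that $P$ misclassifies $f(a)$. If $P$ was a query, return $f(a)$. At the end, set the remaining entries to 0.

This takes time $2^{O(m)}$. If $T$ had a circuit with at most $2^{\delta m}$ gates, we would have a legal run in which the learner fails. So a language decidable in time $2^{O(m)}$ requires circuits of size $2^{\delta m}$ for all large $m$. By the theorem of Impagliazzo and Wigderson [19], this implies P = BPP. ∎

## 6 Graph colouring is reducible to learning $Horn^{\supset}$ programs

From a graph $\Gamma$ we construct a function that can be evaluated everywhere without knowing a colouring. A 3-colouring is needed only to write the function as a small monotone formula. We write $|\Gamma|$ for the number of vertices and edges, and we assume it to be large.

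**Theorem 3.** *There is a constant $c_0$ with the following property. For every fixed integer $r\ge1$, a polynomial-time algorithm maps $\Gamma$ to an integer $Q$ with $|\Gamma|\le Q\le|\Gamma|^{O(1)}$, a signature $\Sigma$ with $|\Sigma|\le Q^{c_0}$, a boolean circuit $\Theta$ over $\Sigma$, and polynomial-time samplers of two random interpretations $X$ and $Y$, such that:*

*(a) If $\Gamma$ is 3-colourable, then $\Theta$ is equivalent to a monotone formula of size at most $Q^{c_0}$. Moreover, $\Pr[\Theta(X)=1]$ and $\Pr[\Theta(Y)=0]$ are both $1-o(1)$.*

*(b) Otherwise, every monotone circuit $C$ with at most $Q^r$ gates satisfies*
$$\min\{\Pr[C(X)=1],\ \Pr[C(Y)=0]\}=O(1/Q).$$

The constants hidden in $O(\cdot)$ may depend on $r$, but $c_0$ does not. The samplers make uniform choices from finite sets, and we ignore the exponentially small error of simulating these with coins.

The proof occupies Sections 6.1–6.4. It uses the constants

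$$k=2r+1,\qquad t=32k^2,\qquad d=5t,\qquad d'=(k+2)d,\qquad L=2d'+1 .$$

### 6.1 Hiding the colouring

We first encode colourings so that a few symbols reveal nothing about them. The device is Kilian's randomization of group products, familiar from zero-knowledge proofs [20, 21]. Zero knowledge was used inside hardness reductions by Feige and Kilian [11].

For a partial assignment $\rho$, let $|\rho|$ be the size of its domain.

**Lemma 5.** *From $\Gamma$ one can compute in polynomial time a system $\mathcal E$ of equations over the group $S_3$, each with at most four unknowns, and numbers $\pi(\rho)\in[0,1]\cap6^{-2L^2}\mathbb Z$ for $|\rho|<L$, such that:*

*(a) If $\Gamma$ is not 3-colourable, then $\mathcal E$ has no solution.*

*(b) Otherwise there is a random solution $x$ with $\Pr[x\supseteq\rho]=\pi(\rho)$ for all $|\rho|<L$. The probability of each solution is an integer divided by a power of 6.*

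*Proof.* We use the three transpositions as colours. They are the conjugates of $(12)$, and two of them differ exactly when their product is conjugate to $(123)$.

Each vertex $v$ has unknowns $p_{v,1},\dots,p_{v,L}$. To $v$ we attach the word $p_{v,1}\cdots p_{v,L}$ and the element $\gamma=(12)$. To an edge we attach the concatenation of the words of its ends and the element $\gamma=(123)$.

Write any of these words as $g_{0,1}\cdots g_{0,m}$. For this word, introduce unknowns $g_{l,j}$ for $1\le l<L$ and $e_{l,j}$ for $1\le l\le L$, with $j$ taken modulo $m$. Let $g_{L,1}=\gamma$, and let $g_{L,j}=1$ for the other $j$. The equations are

$$g_{l,j}=e_{l,j-1}^{-1}\,g_{l-1,j}\,e_{l,j}\qquad(1\le l\le L).$$

They make the products of consecutive rows conjugate. So in a solution each word is conjugate to its $\gamma$, which proves (a).

For (b), fix a 3-colouring. For each $v$, choose the $p_{v,j}$ uniformly subject to their product being the colour of $v$. For each word, fix $R_0$ with $R_0^{-1}g_{0,1}\cdots g_{0,m}R_0=\gamma$, and put $R_j=g_{0,j}^{-1}R_{j-1}g_{L,j}$. Then $R_m=R_0$. Independently for each $j$, choose $e_{1,j},\dots,e_{L,j}$ uniformly with product $R_j$. The equations with $l<L$ now determine the unknowns $g_{l,j}$. Those with $l=L$ hold because $R_{j-1}^{-1}g_{0,j}R_j=g_{L,j}$.

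Let $|\rho|<L$. There is a level $l^*$ such that $\rho$ assigns no unknown $e_{l^*,j}$ of any word. The $e_{l,j}$ with $l\ne l^*$ are uniform, mutually independent, and independent of the $p_{v,j}$. For $l<l^*$, the value $g_{l,j}$ is a fixed expression in these elements and $g_{0,j}$. For $l\ge l^*$, it is a fixed expression in these elements and the constant $g_{L,j}$.

The unknowns assigned by $\rho$ therefore involve fewer than $L$ of the $p_{v,j}$, which are again uniform and independent. Altogether they are known functions of at most $2L^2$ independent uniform group elements. Enumerating these elements gives $\pi(\rho)$. The enumeration does not use the colouring, so it defines $\pi$ for every graph. ∎

When $\Gamma$ is 3-colourable, let $Z$ be the support of this random solution. Let $n$ and $n'$ be the numbers of partial assignments of size at most $d$ and at most $d'$, respectively, and put $M=kn$. Define an integer $n'\times n'$ matrix by $\Pi(\rho,\sigma)=6^{2L^2}\pi(\rho\cup\sigma)$, with entry 0 when $\rho$ and $\sigma$ conflict.

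Let $q$ be the least prime with

$$q\ge q_0=\max\{(2M^2)^4,\ 6^{2L^2}n'\}$$

modulo which $\Pi$ keeps its rational rank. A nonzero minor of maximum order has absolute value at most $q_0^{n'}$, so at most $n'$ of the primes from $q_0$ on are unsuitable. Thus $q$ is polynomially bounded and can be found in polynomial time. Put $\mathbb F=\mathbb F_q$ and $Q=q^k$.

A function of an assignment $x$ has *degree at most $j$* if it is an $\mathbb F$-linear combination of indicators $[x\supseteq\rho]$ with $|\rho|\le j$. Degree bounds add under multiplication.

**Lemma 6.** *Let $\Gamma$ be 3-colourable. A function of degree at most $d'$ with coefficient vector $c$ vanishes on $Z$ if and only if $\Pi c=0$ over $\mathbb F$. Also, there is a set $Z_0\subseteq Z$ with $|Z_0|\le n'$ such that every such function vanishing on $Z_0$ vanishes on $Z$.*

*Proof.* Let $E(x,\rho)=[x\supseteq\rho]$ for $x\in Z$ and $|\rho|\le d'$. Then $\Pi=E^{T}\Delta E$, where $\Delta$ is diagonal with positive entries in $\mathbb Z[1/6]$. So $\Pi$ and $E$ have the same rational rank, and $\ker E\subseteq\ker\Pi$ over $\mathbb F$. Since

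$$\operatorname{rank}_{\mathbb F}E\le\operatorname{rank}_{\mathbb Q}E=\operatorname{rank}_{\mathbb Q}\Pi=\operatorname{rank}_{\mathbb F}\Pi,$$

the two kernels are equal. For $Z_0$, take a basis among the rows of $E$ over $\mathbb F$. ∎

### 6.2 A gap in rank

A *weighting* assigns a value $\lambda(\rho)\in\mathbb F$ to every $\rho$ with $|\rho|\le2d$, subject to two conditions:

- $\lambda(\rho)=\sum_{g\in S_3}\lambda(\rho\cup\{y\mapsto g\})$ whenever $|\rho|<2d$ and $\rho$ does not assign $y$.
- $\lambda(\rho)=0$ whenever $\rho$ assigns all the unknowns of an equation of $\mathcal E$ and violates it.

The matrix of $\lambda$ has entries $\lambda(\rho\cup\sigma)$ for $|\rho|,|\sigma|\le d$, with 0 in case of conflict. These matrices form a linear space $\mathcal A\subseteq\mathbb F^{n\times n}$, which is computable in polynomial time.

For a solution $x$, let $\bar x\in\mathbb F^n$ be the vector of indicators $[x\supseteq\rho]$. It is nonzero, and $\bar x\bar x^T\in\mathcal A$. The next lemma is a variant of the moment-matrix rank gap of Guruswami, Ren and Tang [17].

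**Lemma 7.** *If $\mathcal E$ has no solution, then every nonzero matrix in $\mathcal A$ has rank at least $t$.*

*Proof.* Let the matrix come from $\lambda$. Choose $\rho$ with $\lambda(\rho)\ne0$ and with domain $S_0$ as small as possible.

Suppose that $|S_0|\ge t$. Take the rows $\rho|_U$ and the columns $\rho|_{S_0\setminus U'}$, where $U$ and $U'$ range over the subsets of $S_0$ of size $\lfloor|S_0|/2\rfloor$. By minimality, an entry is nonzero exactly when $U=U'$. There are at least $|S_0|$ such subsets, so the rank is at least $t$.

Suppose now that $|S_0|<t$. Let $\operatorname{supp}(S)$ be the set of assignments with domain $S$ and nonzero weight. If $S\subseteq S'$ and $|S'|\le 2d$, the first condition shows that each member of $\operatorname{supp}(S)$ extends to a member of $\operatorname{supp}(S')$.

We claim that if $\operatorname{supp}(S)\neq\emptyset$ and $|S|\le d$, then adding at most four suitable unknowns to $S$ increases the size of the support. Otherwise, a fixed $\sigma\in\operatorname{supp}(S)$ has exactly one extension in $\operatorname{supp}(S\cup T)$ whenever $|T|\le4$. Its extensions to the sets $S\cup\{y\}$ define a total assignment $x$. By uniqueness, its extension to $S\cup T$ agrees with $x$. Taking for $T$ the unknowns of each equation in turn, we see that $x$ solves $\mathcal E$, a contradiction.

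Applying the claim $t-1$ times from $S_0$ gives a set $S$ with $|S|\le d$ and $|\operatorname{supp}(S)|\ge t$. The submatrix indexed by $\operatorname{supp}(S)$ is diagonal and nonsingular. ∎

Fix $M$ pairwise disjoint sets $B_{i,\rho}\subseteq\mathbb F\setminus\{0\}$, for $1\le i\le k$ and $|\rho|\le d$, each of size $\lfloor(q-1)/M\rfloor\ge q/(2M)$. An *$i$-label* is a vector $\alpha\in\prod_\rho B_{i,\rho}$, and $\alpha^j$ denotes its coordinatewise power. Let $V=(\mathbb F^{n\times n})^M$, with the standard bilinear form. For a label $\alpha$ and for $z=(z_1,\dots,z_M)\in V$, define

$$\hat\alpha(x)=\big(\langle\bar x,\alpha^j\rangle\big)_{j=1}^M,\qquad \hat z(x)=\big(\bar x^Tz_j\bar x\big)_{j=1}^M,\qquad N_\alpha=\Big\{A\in\mathcal A^M:\sum_{j=1}^MA_j\alpha^j=0\Big\}.$$

**Lemma 8.** *(a) If $\alpha_i$ is an $i$-label for each $i$, then $\hat\alpha_1(x),\dots,\hat\alpha_k(x)$ are linearly independent for every solution $x$.*

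*(b) If $\mathcal E$ has no solution, $0\ne A\in V$, and $\alpha$ is a uniform $i$-label, then $\Pr[A\in N_\alpha]\le Q^{-8k}$.*

*Proof.* (a) The $k$ labels have $M$ distinct nonzero coordinates $\beta$ in all. The corresponding vectors $(\beta,\dots,\beta^M)$ are independent by Vandermonde's determinant. In this basis, $\sum_ic_i\hat\alpha_i(x)$ has coefficients $c_i\bar x_\rho$, and $\bar x\ne0$.

(b) We may assume that $A\in\mathcal A^M$. By Lemma 7, some $A_{j_0}$ has $t$ independent columns, which we number $1,\dots,t$. Apply to $\sum_jA_j\alpha^j$ a linear map into $\mathbb F^t$ that sends these columns to the unit vectors. Call the corresponding coordinates of $\alpha$ by the names $\beta_1,\dots,\beta_t$, and fix all the other coordinates. Then $A\in N_\alpha$ implies an equation

$$c+P_1(\beta_1)+\dots+P_t(\beta_t)=0\quad\text{in }\mathbb F^t.$$

Each $P_l$ is a vector of polynomials of degree at most $M$, and its coefficient of degree $j_0\ge1$ is the $l$-th unit vector.

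Let $\psi$ be a nontrivial additive character of $\mathbb F$. Weil's bound [24, Theorem 5.38] gives $|\mathbb E_{\beta\in\mathbb F}\,\psi(p(\beta))|\le(M-1)/\sqrt q$ for every nonconstant polynomial $p$ of degree at most $M<q$. The polynomial $\langle y,P_l\rangle$ is nonconstant whenever $y_l\ne0$. So if the $\beta_l$ were uniform in $\mathbb F$, the equation would have probability at most

$$\mathbb E_{y\in\mathbb F^t}\prod_{l=1}^t\big|\mathbb E_\beta\,\psi(\langle y,P_l(\beta)\rangle)\big|\le\Big(\frac1q+\frac{M-1}{\sqrt q}\Big)^t\le\Big(\frac M{\sqrt q}\Big)^t.$$

Restricting the $\beta_l$ to their sets $B_{i,\rho}$ multiplies this by at most $(2M)^t$. Finally, $(2M^2/\sqrt q)^t\le q^{-t/4}=Q^{-8k}$. ∎

### 6.3 The target function

An interpretation describes $k$ tables. A *record of table $i$* is a triple $(a,\alpha,z)$, where $a\in\{1,\dots,Q^5\}$ is an address, $\alpha$ is an $i$-label and $z\in V$.

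For each table and address, $\Sigma$ has a *block* of $n+Mn^2\le q$ *cells*, one for each coordinate of $(\alpha,z)$. A cell has one variable for each possible value of its coordinate. Thus $|\Sigma|\le kQ^5q^2\le Q^6$. A record sets one variable in each cell of its block. A set of records denotes the interpretation formed by all the variables they set.

Consider records $(a_i,\alpha_i,z^{(i)})$, one from each table, and let $z=\sum_iz^{(i)}$. Form the matrix with rows $\hat\alpha_1(x),\dots,\hat\alpha_k(x),\hat z(x)$. Its minors of order $k+1$ are polynomially many functions of $x$, each of degree at most $kd+2d=d'$. Expand them, and call the tuple of records *accepting* if one of the resulting coefficient vectors $c$ has $\Pi c\ne0$ over $\mathbb F$. This test takes polynomial time.

If $\Gamma$ is 3-colourable, Lemmas 6 and 8(a) show that the tuple is accepting if and only if

$$\hat z(x)\notin\operatorname{span}\{\hat\alpha_1(x),\dots,\hat\alpha_k(x)\}\quad\text{for some }x\in Z.\tag{2}$$

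They also show that $Z$ may be replaced by $Z_0$ in (2).

**Definition 2.** Let $\Theta(I)=1$ if $I$ contains two variables of one cell, or if it contains all the variables set by some accepting tuple. Otherwise let $\Theta(I)=0$.

When the first condition fails, each block holds at most one record, so there are at most $Q^{5k}$ tuples to test. Hence a circuit for $\Theta$ can be built in polynomial time.

**Definition 3.** The set $X$ consists of one uniform record from each table, chosen independently.

To draw $Y$, choose *centres* $w_1,\dots,w_k\in V$ uniformly subject to $\sum_iw_i=0$. Then draw $\ell=kQ^2$ records for each table $i$, independently given the centres. Each has a uniform address, a uniform $i$-label $\alpha$, and $z$ uniform in $w_i+N_\alpha^\perp$.

*Proof of Theorem 3(a).* We start with the two probabilities. For a fixed $x\in Z$, the vector $\hat z(x)$ obtained from $X$ is uniform in $\mathbb F^M$. By (2), $\Pr[\Theta(X)=0]\le q^{k-M}=o(1)$.

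Two records of $Y$ share a block with probability at most $k\ell^2/Q^5=o(1)$. Suppose that this does not happen, and take one record of $Y$ from each table. Let $x\in Z$, and let $u\in\mathbb F^M$ be orthogonal to all the $\hat\alpha_i(x)$. The tuple $A=(u_j\bar x\bar x^T)_j$ lies in $\mathcal A^M$, and

$$\sum_jA_j\alpha_i^j=\langle u,\hat\alpha_i(x)\rangle\,\bar x=0 .$$

So $A\in N_{\alpha_i}$ for every $i$. It follows that

$$\langle u,\hat z(x)\rangle=\sum_i\langle A,z^{(i)}\rangle=\sum_i\langle A,w_i\rangle=0 .$$

As this holds for all such $x$ and $u$, condition (2) fails. Thus $\Theta(Y)=0$.

We now build the formula. Given $k+1$ independent vectors of $\mathbb F^M$, a uniform $u$ is orthogonal to the first $k$ but not to the last with probability at least $1/(2Q)$. There are at most $q^{M(k+1)}<e^{Q/2}$ such tuples of vectors. By the union bound, some set $\mathcal U$ of at most $Q^2$ vectors contains a suitable $u$ for every tuple.

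For $x\in Z_0$, $u\in\mathcal U$ and $c\in\mathbb F$, we need a monotone formula $T^{x,u,c}_{i,a}$ on the block $(i,a)$. Provided that no cell has two true variables, it must say that the block holds a record $(a,\alpha,z)$ with

$$\langle u,\hat\alpha(x)\rangle=0\qquad\text{and}\qquad\langle u,\hat z(x)\rangle=c .$$

On a block that holds a record, each of these conditions is a linear congruence modulo $q$ in at most $q^2$ boolean variables. Repeating each variable as often as its coefficient turns it into a symmetric function of at most $q^3$ inputs. Symmetric functions have boolean formulas of polynomial size [28]. Push the negations to the leaves, and replace each negated variable by the disjunction of the other variables of its cell. Then conjoin the statement that every cell has a true variable. This gives $T^{x,u,c}_{i,a}$, of size bounded by a polynomial in $q$ that does not depend on $r$.

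Let $\mathit{Clash}$ be the monotone DNF formula saying that some cell has two true variables, and put

$$\Phi=\mathit{Clash}\ \vee\bigvee_{x\in Z_0}\ \bigvee_{u\in\mathcal U}\ \bigvee_{c_1+\dots+c_k\ne0}\ \bigwedge_{i=1}^k\ \bigvee_{a=1}^{Q^5}T^{x,u,c_i}_{i,a}.$$

When $\mathit{Clash}$ is false, $\Phi$ says that for some tuple of records present in the input, some $x\in Z_0$ and some $u\in\mathcal U$, the vector $u$ is orthogonal to every $\hat\alpha_i(x)$ but not to $\hat z(x)$. By (2) and the choice of $\mathcal U$, the formula $\Phi$ is equivalent to $\Theta$.

The formula $\Phi$ has at most $q\cdot Q^2\cdot Q\cdot kQ^5\le Q^9$ subformulas $T$, and $\mathit{Clash}$ has at most $Q^{12}$ terms. So its size is at most $Q^{c_0}$ for an absolute constant $c_0$. ∎

### 6.4 Monotone circuits cannot separate the examples

In this section $\Gamma$ is not 3-colourable. We first show that the centres are almost invisible to any fixed set of records.

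**Lemma 9.** *Let a set of records of table $i$ have probability $\mu$ under the uniform distribution, and probability $\mu_w$ under the distribution of Definition 3 with centre $w$. For $w$ uniform in $V$, we have $\mathbb E_w|\mu_w-\mu|\le Q^{-4k}$.*

*Proof.* For fixed $a$ and $\alpha$, expand the indicator of the set as $\sum_{A\in V}\varphi_{a,\alpha}(A)\,\psi(\langle A,z\rangle)$. Averaging over $z\in w+N_\alpha^\perp$ leaves exactly the terms with $A\in N_\alpha$. Hence

$$\mu_w-\mu=\sum_{A\ne0}\mathbb E_{a,\alpha}\big[\mathbf 1_{A\in N_\alpha}\varphi_{a,\alpha}(A)\big]\,\psi(\langle A,w\rangle).$$

By Parseval's identity, the Cauchy–Schwarz inequality and Lemma 8(b),

$$\mathbb E_w|\mu_w-\mu|^2\le\sum_{A\ne0}\Pr_\alpha[A\in N_\alpha]\ \mathbb E_{a,\alpha}|\varphi_{a,\alpha}(A)|^2\le Q^{-8k}.$$

The claim follows by taking square roots. ∎

We now adapt Razborov's approximation method [25], with probabilistic sunflowers in the style of Rossman [26] and the notion of spread used in [4]. The approximators are built from whole records instead of single variables.

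A *selection* is a set of records with at most one from each table. Its *domain* is the set of tables that it uses. A set of records *hits* a family of selections if it contains one of them, and otherwise it *misses* the family.

Let $\mathcal G$ be a family of selections with a common domain $S$. Its *density* $\mu(\mathcal G)$ is the probability that $X$ hits it. For a selection $\tau$ with domain $T\subseteq S$, the *link* $\mathcal G_\tau$ consists of the selections $\sigma$ with domain $S\setminus T$ such that $\tau\cup\sigma\in\mathcal G$. We call $\mathcal G$ *spread* if it is nonempty and $\mu(\mathcal G_\tau)\le Q^{|\tau|}\mu(\mathcal G)$ for all such $\tau$.

**Lemma 10.** *If $\mathcal G$ is spread and its domain $S$ satisfies $1\le|S|<k$, then $Y$ misses $\mathcal G$ with probability at most $\eta=(2/3)^Q+k\ell Q^{-4k}$.*

*Proof.* First draw $kQ$ independent uniform records for each table in $S$. Let $W$ count the ways of choosing one draw per table so as to obtain a member of $\mathcal G$. With $\mu=\mu(\mathcal G)$, we have $\mathbb EW=(kQ)^{|S|}\mu$.

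Two choices that use the same draw exactly in the tables of $T$ both succeed with probability $\mathbb E_\tau\,\mu(\mathcal G_\tau)^2\le Q^{|T|}\mu^2$, where $\tau$ is uniform with domain $T$. Therefore

$$\mathbb EW^2\le\sum_{T\subseteq S}(kQ)^{2|S|-|T|}Q^{|T|}\mu^2=(1+1/k)^{|S|}(\mathbb EW)^2\le3(\mathbb EW)^2 .$$

So $\Pr[W>0]\ge1/3$. Repeating the experiment $Q$ times shows that $\ell$ uniform records per table miss $\mathcal G$ with probability at most $(2/3)^Q$.

Since $|S|<k$, the tables of $Y$ indexed by $S$ are independent and have uniform centres. Replace them by uniform tables, one at a time. Once the other tables are fixed, missing $\mathcal G$ means that the current table avoids a fixed set of records. By Lemma 9, one replacement changes the probability by at most

$$\mathbb E_w\big|(1-\mu_w)^\ell-(1-\mu')^\ell\big|\le\ell Q^{-4k},$$

where $\mu'$ and $\mu_w$ are the probabilities of that set. There are fewer than $k$ replacements. ∎

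**Lemma 11.** *For every family $\mathcal F$ of selections of size at most $2r$, there is a family $\mathcal F^*$ of selections of size at most $r$ such that:*

*(a) $X$ hits $\mathcal F$ and misses $\mathcal F^*$ with probability $O(Q^{-r-1})$.*

*(b) $Y$ hits $\mathcal F^*$ and misses $\mathcal F$ with probability $O(Q^{-r-1})$.*

*(c) Either $\emptyset\in\mathcal F^*$, or $X$ hits $\mathcal F^*$ with probability at most $2^k/Q$.*

*Proof.* Start from $\mathcal F$. Suppose that, for some nonempty $S$, the current members with domain $S$ form a family $\mathcal G$ with $\mu(\mathcal G)>Q^{-|S|}$. Among the selections with domain contained in $S$, choose $\tau$ to maximize $\mu(\mathcal G_\tau)Q^{|S|-|\tau|}$. The maximum exceeds 1, so $|\tau|<|S|$. By maximality, $\mathcal G_\tau$ is spread. Add $\tau$ to the current family and delete all members that properly contain it.

Repeat this step while possible. After the step for $\tau$, no member properly contains $\tau$. This remains true, because new members are subsets of old ones. So no $\tau$ is used twice, and the process stops.

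At that point the members with any nonempty domain $S$ have density at most $Q^{-|S|}$. Delete the members of size greater than $r$, and call the result $\mathcal F^*$. Summing over the domains gives (c). Only this last deletion can destroy a hit by $X$, and it does so with probability at most $2^kQ^{-r-1}$. This gives (a).

The step for $\tau$ turns a miss by $Y$ into a hit only if $Y$ contains $\tau$ and misses $\mathcal G_\tau$. These two events concern disjoint sets of tables, at most $2r<k$ in all, so they are independent. By Lemma 10, the probability in (b) is at most

$$\eta\sum_\tau\Pr[\tau\subseteq Y]\le\eta(\ell+1)^k=O(Q^{2-2k})=O(Q^{-r-1}),$$

since $Y$ contains at most $(\ell+1)^k$ selections. ∎

*Proof of Theorem 3(b).* We assign to each node of $C$ a family of selections of size at most $r$:

- A variable receives the one-record selections that set it.
- The constants 0 and 1 receive $\emptyset$ and $\{\emptyset\}$.
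- An $\vee$-gate whose inputs have families $\mathcal F_1,\mathcal F_2$ receives $\mathcal F_1\cup\mathcal F_2$.
- An $\wedge$-gate receives $\mathcal F^*$, where $\mathcal F$ consists of those unions $\tau_1\cup\tau_2$, with $\tau_1\in\mathcal F_1$ and $\tau_2\in\mathcal F_2$, that are selections.

Apply Lemma 11 once more at the output, and call the result $\mathcal O$.

The lemma is used at most $Q^r+1$ times, so all the events in its parts (a) and (b) have total probability $O(1/Q)$. Outside these events, induction over the circuit gives two facts. If a node is true on $X$, then $X$ hits its family; at an $\wedge$-gate this uses that $X$ is itself a selection. If $Y$ hits the family of a node, then the node is true on $Y$. Both facts also hold for the output and $\mathcal O$.

If $\emptyset\in\mathcal O$, it follows that $\Pr[C(Y)=0]=O(1/Q)$. Otherwise Lemma 11(c) gives $\Pr[C(X)=1]=O(1/Q)$. ∎

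### 6.5 The learnability of $Horn^{\supset}$ programs

**Theorem 4.** *Let the targets be all $Horn^{\supset}$ programs, or only the flat ones.*

*(a) The class is polynomially learnable with membership and equivalence queries if and only if* P = NP.

*(b) The class is polynomially PAC learnable with membership queries if and only if* NP = RP.

*Moreover, a polynomial-time learner of either kind for single-head targets implies* NP = RP.

*Proof.* Sufficiency in (a) is Theorem 1. For sufficiency in (b), assume NP = RP. By Lemma 1, we can then find in randomized polynomial time a program of size at most $s$ that is consistent with a given sample of the target. With $O(s/\epsilon)$ examples, with probability at least $9/10$ every such program has error at most $\epsilon$ [6].

For the converses, suppose that a learner runs in time $s^c$, with $\epsilon=1/4$ in the PAC case. We decide 3-colourability by means of Theorem 3, for a value of $r$ fixed below.

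*The target.* If $\Gamma$ is 3-colourable, the formula $\Phi$ gives the flat program $P_\Phi$ of Lemma 3. It also gives a single-head program $G_\Phi\to b$. Here $G_\Phi$ is obtained by recursively replacing $G_1\vee G_2$ with $((G_1\to b)\wedge(G_2\to b))\supset b$, and it agrees with $\Phi$ on the subsets of $\Sigma$ [14, Proposition 2]. For both programs,

$$J\text{ is a model}\iff b\in J\ \text{ or }\ (J\subseteq\Sigma\text{ and }\Theta(J)=0).\tag{3}$$

Their signatures can be fixed without knowing $\Phi$. The programs and the signatures have size at most $s=Q^{c_1}$, where $c_1$ is an absolute constant. Whatever the graph, we run the learner for at most $s^c$ steps and classify all examples by (3).

*Testing a hypothesis.* Say that a program $P$ *separates* the pair $(X,Y)$ if

$$X\nVdash P,\qquad X\cup\{b\}\Vdash P,\qquad Y\Vdash P .$$

Let $C_P$ be the disjunction of the bodies of the clauses of $P$ with head $b$, with all inputs outside $\Sigma$ set to 0. By Lemma 1, it is a monotone circuit with $s^{O(c)}$ gates. Since $c_1$ does not depend on $r$, we can fix $r$ so that this number is at most $Q^r$.

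By persistence, a clause with head other than $b$ that fails at $X$ also fails at $X\cup\{b\}$. Hence separation implies $C_P(X)=1$ and $C_P(Y)=0$. So if $\Gamma$ is not 3-colourable, every program that the learner can write separates a random pair with probability $o(1)$. If $\Gamma$ is 3-colourable, the target separates it with probability $1-o(1)$.

Whenever the learner presents a program, as a query or as its output, we draw $s$ fresh pairs. We accept $\Gamma$ if the program separates at least $s/8$ of them, and we never accept otherwise. By Hoeffding's inequality, a graph that is not 3-colourable is accepted with probability at most $s^c2^{-\Omega(s)}$.

*The exact model.* If an equivalence query $P$ fails the test, we look among the $3s$ interpretations $X$, $X\cup\{b\}$, $Y$ just drawn for one on which $P$ disagrees with (3). We return it as a counterexample, and we reject if there is none.

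Let $\Gamma$ be 3-colourable. With probability $1-o(1)$, the target passes the test on every sample drawn. A query that fails the test must then disagree with the target on that sample, so a legal counterexample is always found. We therefore accept, at the latest when the learner presents a correct program.

*The PAC model.* We draw examples from the equal mixture of $X$, $X\cup\{b\}$ and $Y$. If $\Gamma$ is 3-colourable, then with probability at least $2/3$ the three error probabilities of the output sum to at most $3/4$. The output then separates a pair with probability at least $1/4-o(1)$, so it passes the test with probability $1-o(1)$.

In every case 3-colourability is in BPP. Thus NP $\subseteq$ BPP, which gives NP = RP by self-reducibility. In case (a), Lemma 4 also gives P = BPP, and so P = NP. ∎

**Corollary 2.** *Fix $0<\gamma<1/2$. Unless* NP = RP, *no polynomial-time algorithm with random examples and membership queries learns monotone formulas by monotone circuits with error at most $1/2-\gamma$.*

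*Proof.* Choose $r$ so that the output for the size bound $Q^{c_0}$ has at most $Q^r$ gates. Run the learner on the equal mixture of $X$ and $Y$, classifying examples by $\Theta$. If $\Gamma$ is 3-colourable, a successful output $C$ has $\Pr[C(X)=1]+\Pr[C(Y)=0]\ge1+2\gamma-o(1)$. Both terms are then at least $2\gamma-o(1)$. Otherwise, one of them is $o(1)$ by Theorem 3(b). Sampling distinguishes the two cases. ∎

## 7 Conclusions

The polynomial learnability of conjunctions of $Horn^{\supset}$ clauses is equivalent to P = NP, and one level of local clauses already causes the difficulty. An unconditional negative answer to the first question of [14] is therefore the same thing as a proof of P ≠ NP.

Theorem 4 uses the fact that hypotheses are programs. For predictors, which need not represent their guesses, our negative result still assumes a one-way function. Can a worst-case assumption suffice there too? The second question of [14] also remains open, but it no longer depends on logic programming. By Theorem 2, $Horn^{\supset}$ programs are pwm-equivalent to boolean formulas exactly when boolean circuits are.
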